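# Layer Separation Models with Asymptotically Fewest Auxiliary Variables for Partial Differential Equations

Claude

*Autonomous unpublished manuscript*

**Abstract.** In this paper, we determine how many auxiliary variables are needed to separate the layers of a wide physics-informed neural network. The layer separation (LySep) model of Liu and Gu stores up to $2d+1$ variables per neuron for a linear elliptic equation in dimension $d$. We consider scalar equations of any order that are analytic in the unknown and its derivatives, networks of depth at least four with an analytic non-polynomial activation, and all analytic separated losses consistent with the original loss. For the worst right-hand side, the least number of variables per feature point between two inner layers is $(\rho+o(1))M$ as the width $M$ grows. The integer $\rho$ is given by a formula in the algebra of Taylor polynomials, and a model with adjoint variables attains it. It is at most $d+2$ for second-order equations and $2d+2$ for third-order equations, even fully nonlinear ones. In contrast, for the Monge–Ampère operator, models that store forward quantities and boundedly many other scalars need asymptotically $(d+1)(d+2)/2$ variables per neuron.

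## 1. Introduction

High-order and nonlinear partial differential equations (PDEs) arise in elasticity, optimal transport and stochastic control, often in dimensions too high for grid-based methods. Physics-informed neural networks (PINNs) [2] treat an equation $\mathcal D[u,x]=f(x)$ by substituting a network $\phi(x;\theta)$ for $u$ and minimizing the mean of

$$|\mathcal D[\phi(\cdot\,;\theta),x]-f(x)|^2 \tag{1.1}$$

over a set of feature points $x\in\mathbb R^d$.

This loss is a deep composition and is hard to optimize. Carreira-Perpiñán and Wang [3] split such compositions by making the output of each layer an auxiliary variable. Liu, Gu and Ng [4] added self-adaptive weights so that the split loss controls the original one; see [5] for cross-entropy losses. Liu and Gu [1] developed this layer separation (LySep) model for second-order linear PDEs. For an elliptic equation, they store the value, the first derivatives and the pure second derivatives of a neuron, which makes $2d+1$ numbers. They remark that high-order or nonlinear equations may require more. Each of these numbers is a new unknown at every feature point, so it is natural to ask how many are necessary.

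Upper bounds are suggested by automatic differentiation. A full Taylor polynomial of order $k$ has $\binom{d+k}{k}$ coefficients. The forward Laplacian [6] propagates $d+2$ numbers per neuron, and [7, 8] give reduced forward schemes for other operators. Brand and Pratt [9] evaluate linear operators on arithmetic circuits by computing in the apolar algebra of the symbol. None of these works shows that a separated loss must be so large. Auxiliary variables need only be verified by the loss, and they may depend on all layers at once.

In this work, we find the optimal number per neuron for wide networks, under the analyticity and depth assumptions stated in the abstract. The construction combines forward and adjoint variables. It extends the $2n+1$ rule for Lagrangians in perturbation theory [10] from orders of truncation to ideals.

The matching lower bound is the main contribution. It starts from the gluing argument used for message spaces in mechanism design [11, 12]. There, and in real communication complexity [13, 14], the standard bound is the rank of a mixed Hessian. This suffices for linear PDEs, but it is not sharp for nonlinear ones (Section 4.2). We use ranks of higher derivative matrices, in the spirit of [15], to obtain the exact constant. The result is an analytic counterpart of the lifting of certificate complexity in Boolean communication [16]. To our knowledge, the minimal size of a separated PINN loss has not been determined before.

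Section 2 presents the models and the two main theorems. Section 3 gives finite-width bounds for linear equations, and Section 4 works out examples. Section 5 concludes. The main proofs are in the appendices.

## 2. Nonlinear Partial Differential Equations

### 2.1. Fully Connected Neural Network and PINN Model

As in [1], each feature point has its own auxiliary variables. We therefore fix one point and translate it to $x=0$. Let $k\ge1$ be the order of the equation, and let

$$R=\mathbb R[x_1,\dots,x_d]/(x_1,\dots,x_d)^{k+1},\qquad K=\dim R=\binom{d+k}{k}.$$

The elements of $R$ are Taylor polynomials, or jets. We take the monomials to be orthonormal and write $\mathfrak m$ for the ideal of jets vanishing at $0$. A smooth activation $\sigma$ acts on $R$ by composition.

Consider a network of depth $L$ and width $M$, with parameters $\theta_l=(W_l,b_l)$. Put

$$f_1=W_1x+b_1,\qquad f_l(\alpha)=W_l\sigma(\alpha)+b_l\quad(2\le l\le L).$$

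The jets of the layers are $a_l=f_l(a_{l-1})$, where $f_1$ ignores its argument. Thus $a_l\in R^M$ for $l<L$, and $a_L\in R$ is the jet of $\phi$. The loss (1.1) becomes

$$\mathcal J(\theta)=|F(a_L)-y|^2, \tag{2.1}$$

where $y\in\mathbb R$ and $F:R\to\mathbb R$ represents the operator. Throughout, $\sigma$ and $F$ are real analytic.

### 2.2. Layer Separation with Auxiliary Variables

By a *LySep model* we mean any loss of the form

$$\mathcal J_{\rm S}(\theta,s)=\sum_{l=1}^L P_l(s_{l-1},\theta_l,s_l),\qquad s_l\in\mathbb R^{n_l},\quad n_0=n_L=0, \tag{2.2}$$

with nonnegative real analytic terms $P_l$. We also allow analytic equality constraints on $(s_{l-1},\theta_l,s_l)$, and set $P_l=+\infty$ where they fail. The number $n_l$ counts the auxiliary variables at *interface* $l$.

Following Theorems 2.1 and 2.2 of [1], the model is *consistent* if:

- **(C1)** there is a constant $C$ such that $\mathcal J(\theta)\le C\mathcal J_{\rm S}(\theta,s)$ for all $\theta,s$;
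- **(C2)** for every $\theta$ there is $s$ such that $\mathcal J_{\rm S}(\theta,s)\le\mathcal J(\theta)$.

Both properties pass to the mean over a training set.

The model is *forward with $n_*$ shared variables* if $s_l=(s_l',s_l'')$ with $\dim s_l''\le n_*$, and (C2) can be met with $s_l'=\chi_l(\theta_1,\dots,\theta_l,s_l'')$ for fixed analytic maps $\chi_l$. For analytic $\sigma$, the losses of [1] are forward models. Their shared variables are the $O(d)$ squared norms in the self-adaptive weights, passed between interfaces by equality constraints.

For linear subspaces $I,J\subset R$, let $IJ$ be the span of the products $pq$ with $p\in I$ and $q\in J$. We say that $(I,J)$ *certifies $F$ at $z$* if $F$ is constant on $z+IJ$. Define the *separation number*

$$\rho(F,z)=\min\{\operatorname{codim}I+\operatorname{codim}J:\ (I,J)\text{ certifies }F\text{ at }z\},\qquad \rho(F)=\max_{z\in R}\rho(F,z). \tag{2.3}$$

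Define $\rho_{\rm f}(F,z)$ and $\rho_{\rm f}(F)$ in the same way, with the restriction $J=R$. The pair $(0,R)$ shows that $\rho\le\rho_{\rm f}\le K$.

Replacing $F(z)$ by $F(uz)$ for an invertible jet $u$ changes neither $\rho(F)$ nor $\rho_{\rm f}(F)$. Hence the factors used in [1] to impose boundary conditions have no effect at interior points.

### 2.3. Layer Separation with Adjoint Variables

By Lemma A.1, the minimum in (2.3) is attained by ideals $I\subset J$. Fix such a pair, and let $\Pi_I,\Pi_J$ be the orthogonal projections onto $I^\perp,J^\perp$. For $1\le l\le L-1$, we introduce forward variables $\alpha_l\in(I^\perp)^M$, adjoint variables $\lambda_l\in(J^\perp)^M$, and one jet $\zeta_l\in R$. They should satisfy

$$\begin{aligned}
\alpha_l&=\Pi_I f_l(\alpha_{l-1}), &&1\le l\le L-1,\\
\lambda_{l-1}&=\Pi_J\big(\sigma'(\alpha_{l-1})*W_l^\top\lambda_l\big), &&2\le l\le L,\\
\zeta_l&=\zeta_{l-1}+\lambda_l\cdot\big(f_l(\alpha_{l-1})-\alpha_l\big), &&1\le l\le L-1.
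\end{aligned} \tag{2.4}$$

Here $\lambda_L=1$, $\zeta_0=0$, the symbol $*$ is the entrywise product, and all products are taken in $R$. The jet $a_L$ is replaced by

$$\hat z=\zeta_{L-1}+f_L(\alpha_{L-1}).$$

Let $\mathcal R_l$ collect the differences between the two sides of those relations in (2.4) that contain $\theta_l$. Let $\nu_l$ be the sum of the squared norms of $\theta_l$ and of the variables $\alpha,\lambda,\zeta$ at interfaces $l-1$ and $l$.

Two more scalars $\tau_l^\pm$ at each interface carry the self-adaptive weights. Given an entire function $\Lambda$, and with $\tau_0^-=\tau_L^+=0$, put

$$\omega_l=\tau^-_{l-1}+\Lambda(\nu_l)+\tau_l^+,$$

$$\mathcal E=\sum_{l=1}^{L-1}\big(\tau_l^--\tau_{l-1}^--\Lambda(\nu_l)\big)^2+\sum_{l=2}^{L}\big(\tau_{l-1}^+-\tau_l^+-\Lambda(\nu_l)\big)^2.$$

The proposed loss is

$$\mathcal J_{\rm S}=|F(\hat z)-y|^2+\sum_{l=1}^L\omega_l^2\|\mathcal R_l\|^2+L\mathcal E. \tag{2.5}$$

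It has the form (2.2), and no activation is nested inside another. When the best pair $(I,J)$ depends on $z$, we make the pair an auxiliary variable too. This gives the first theorem, proved in Appendix A.

**Theorem 2.1.** *Suppose $\sigma$ and $F$ are real analytic. Let $L\ge2$, $M\ge1$, $y\in\mathbb R$ and $n_*=2K^2+K+2$.*

1. *If ideals $I\subset J$ certify $F$ at every $z$, then for a suitable $\Lambda$ the unconstrained loss (2.5) is consistent. It has $n_l=(\operatorname{codim}I+\operatorname{codim}J)M+K+2$.*
2. *There is always a consistent model with $n_l\le\rho(F)M+n_*$.*
3. *There is always a consistent forward model with $n_*$ shared variables and $n_l\le\rho_{\rm f}(F)M+n_*$.*

*In each case, one can take $C=4$.*

The second theorem, proved in Appendix B, shows that no other choice of variables or penalties improves the leading term.

**Theorem 2.2.** *Suppose $\sigma$ and $F$ are real analytic, $\sigma$ is not a polynomial, and $F(z)=y$. There are an integer $h\ge1$, depending only on $F$ and $z$, and a constant $c$, depending only on $K$ and $h$, with the following property. If $2\le l\le L-2$ and $M\ge2K$, every consistent model satisfies*

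$$n_l\ge\rho(F,z)M-cM^{1-1/h}, \tag{2.6}$$

*and every consistent forward model with any number $n_*$ of shared variables satisfies*

$$n_l\ge\rho_{\rm f}(F,z)M-Kn_*-cM^{1-1/h}. \tag{2.7}$$

*If $F$ is a nonconstant polynomial, one can take $h=\deg F$.*

Under these assumptions, the two theorems give

$$\lim_{M\to\infty}\ \frac1M\,\max_y\ \min_{\text{consistent models}}n_l=\rho(F),\qquad 2\le l\le L-2. \tag{2.8}$$

The restriction to inner interfaces is natural, since at the last interface one could simply store a copy of the $M+1$ output parameters. The proof of Theorem 2.2 uses only the zero sets of the two losses. It therefore also covers penalty models with constant weights.

## 3. Linear Partial Differential Equations

Let $F(u)=P(\partial)u(0)$ with a nonzero symbol $P(\xi)$. Define

$$\mu(P)=\dim\operatorname{span}\{\partial_\xi^\beta P:\ \beta\in\mathbb N_0^d\}.$$

Since $F(x^\beta u)=(\partial_\xi^\beta P)(\partial)u(0)$, this is the rank of the bilinear form $(p,q)\mapsto F(pq)$. Consequently,

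$$F(IJ)=0\quad\Longrightarrow\quad\operatorname{codim}I+\operatorname{codim}J\ge\mu(P). \tag{3.1}$$

The kernel $I_P$ of the form is an ideal, and $R/I_P$ is the apolar algebra. The pair $(I_P,R)$ certifies $F$ everywhere. Hence $\rho(F)=\rho_{\rm f}(F)=\mu(P)$, and adjoint variables give no asymptotic saving. The next result, proved in Appendix C, is effective at moderate widths.

**Theorem 3.1.** *Suppose $\sigma$ is real analytic and not a polynomial, and $F$ is linear with $\mu=\mu(P)\ge1$. For every $y$, there is an unconstrained consistent model with $n_l=\mu M+2$. If $2\le l\le L-2$ and $M\ge2\mu$, every consistent model satisfies*

$$n_l\ge\mu(M-\mu)-1.$$

Linearization also gives a convenient estimate for nonlinear operators.

**Corollary 3.2.** *Let $F$ be real analytic, and let $P_z$ be the symbol of its linearization at $z$. Then*

$$\mu(P_z)\le\rho(F,z)\le\binom{d+\lfloor k/2\rfloor}{d}+\binom{d+\lceil k/2\rceil-1}{d}. \tag{3.2}$$

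*Proof.* If $(I,J)$ certifies $F$ at $z$, then $DF(z)$ vanishes on $IJ$, and (3.1) applies. For the upper bound, take $I=\mathfrak m^{\lfloor k/2\rfloor+1}$ and $J=\mathfrak m^{\lceil k/2\rceil}$, whose product is zero. ∎

For $k=1,2,3,4$, the upper bound equals $2$, $d+2$, $2d+2$ and $(d+1)(d+4)/2$. By Theorem 2.1(1), these counts are achieved without constraints.

## 4. Examples

Table 1 lists some separation numbers. In the time-dependent rows, $d$ is the number of space variables. The coefficient $c(x)$ is smooth and positive.

| Operator | $\rho$ | $\rho_{\rm f}$ |
|---|---|---|
| $\nabla\cdot(c\nabla u)$ | $d+2$ | $d+2$ |
| $u_t-\nabla\cdot(c\nabla u)$ | $d+2$ | $d+2$ |
| $u_{tt}-\nabla\cdot(c\nabla u)$ | $d+3$ | $d+3$ |
| $\Delta^2u$ | $(d+1)(d+4)/2$ | $(d+1)(d+4)/2$ |
| $\nabla u\cdot\nabla u$ | $2$ | $d+1$ |
| $\det D^2u$ | $d+2$ | $(d+1)(d+2)/2$ |
| $\nabla u^\top D^2u\,\nabla u$ | $3$ | $d+2$ |

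*Table 1. Optimal numbers of auxiliary variables per neuron for wide networks.*

### 4.1. Linear Problems

In the first three rows, the derivatives of the symbol span the same space as $P,1,\xi_1,\dots,\xi_d$, together with the time frequency in the hyperbolic case. For $P=|\xi|^4$, the derivatives of orders $0,\dots,4$ span spaces of dimensions $1,d,d(d+1)/2,d,1$.

For an elliptic equation with $d=10$, $M=150$ and $L\ge4$, Theorem 3.1 places the minimum at an inner interface between $1655$ and $1802$. Storing $2d+1$ numbers per neuron takes $3150$.

### 4.2. Nonlinear Problems

For the eikonal operator at $z=x_1$ and the Monge–Ampère operator at $z=|x|^2/2$, the two bounds in (3.2) agree. This gives $\rho$.

To find $\rho_{\rm f}$, suppose $F$ is constant on $z+I$ for an ideal $I$, and let $w\in I$. Constancy of $|\nabla z+s\nabla w|^2$ in $s$ forces $\nabla w=0$. Constancy of $\det(\mathrm{Id}+sD^2w)$ forces $D^2w=0$. Every nonzero ideal contains a nonzero form of degree $k$, so $I=0$ and $\rho_{\rm f}=K$ in both cases.

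For the Monge–Ampère operator, the optimal model uses $I=\mathfrak m^2$ and $J=\mathfrak m$. It stores the value, the Jacobian $d_l\in\mathbb R^{M\times d}$ and one adjoint vector of each layer. The relations (2.4) then reduce to the known Hessian formula (see [17])

$$D^2\phi=\sum_{l=1}^{L-1}d_l^\top\operatorname{diag}\big(\sigma''(a_l(0))*W_{l+1}^\top\lambda_{l+1}\big)d_l.$$

For the infinity Laplacian in the last row, the pair depends on $z$. Choose a unit vector $v$ with $\nabla z(0)\in\mathbb Rv$, and take

$$I=\{w\in\mathfrak m:\partial_vw(0)=0\},\qquad J=\mathfrak m.$$

Elements $w$ of $IJ$ have zero gradient at $0$ and $\partial_v^2w=0$, so $\rho\le3$. Equality follows from (3.2) at $z=x_1$.

The ideal $\{w\in\mathfrak m^2:\partial_v^2w=0\}$ gives $\rho_{\rm f}\le d+2$. Conversely, suppose $F$ is constant on $x_1+I$ for an ideal $I$. Then $I\ne R$, so $I\subset\mathfrak m$. If $w\in I$ has gradient $g$, comparing $x_1+sw$ with $x_1+sw+w^2$ gives $g_1+s|g|^2=0$ for all $s$. Hence $g=0$, and constancy then gives $w_{11}=0$. Thus $\operatorname{codim}I\ge d+2$.

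Finally, linearization does not always give the answer. Consider $\det D^2u=0$ with $d=2$. At every solution jet, $P_z$ is a quadratic form of rank at most one, so $\mu(P_z)\le3$. At a zero of $\mathcal J$, the mixed Hessian of $F(a_L)$ across an interface therefore has rank at most $3M+K$.

However, suppose $(I,J)$ certifies $F$ at $x_2^2/2$. Then every $w\in IJ$ satisfies

$$sw_{11}(1+sw_{22})-s^2w_{12}^2=0\quad\text{for all }s,$$

so $w_{11}=w_{12}=0$. Since $\mu(\xi_1\xi_2)=4$, (3.1) and (3.2) give $\rho(F,x_2^2/2)=4$. The true minimum for this equation is $(4+o(1))M$.

## 5. Conclusion

For analytic scalar PDEs and analytic non-polynomial activations, we have determined the asymptotic number of auxiliary variables that an analytic consistent model needs at an inner interface. Forward variables are asymptotically optimal for linear equations. For nonlinear equations, adjoint variables can save a factor that grows with the dimension.

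These results concern the size of the model. The weights in (2.5) are conservative, and we have made no numerical tests or claims about training speed. For nonlinear operators, our lower bound is informative only when $M$ is much larger than $K$. Narrow networks, vector-valued unknowns, and variables shared among feature points remain to be studied.

## Appendix A. The proof of Theorem 2.1

The first lemma uses a standard uncrossing argument, as in linear versions of Kneser's theorem [18].

**Lemma A.1.** *For any subspaces $I_0,J_0\subset R$, there are ideals $I\subset J$ with $IJ\subset I_0J_0$ and $\dim I+\dim J\ge\dim I_0+\dim J_0$.*

*Proof.* Among pairs of subspaces whose product lies in $I_0J_0$, call a pair optimal if its total dimension is maximal. Let $(I,J)$ and $(I',J')$ be optimal. The pairs $(I\cap I',J+J')$ and $(I+I',J\cap J')$ also have products in $I_0J_0$. Their total dimensions add up to twice the maximum, so both are optimal.

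Choose an optimal $(I,J)$ with $\dim I$ least. Then $I\subset I'$ and $J'\subset J$ for every optimal $(I',J')$. Taking $(I',J')=(J,I)$ gives $I\subset J$. Taking $(uI,u^{-1}J)$ for a unit $u$ gives $uI=I$ and $uJ=J$. Since the units span $R$, both subspaces are ideals. ∎

**Lemma A.2.** *If $I\subset J$ are ideals and (2.4) holds, then $\hat z-a_L\in IJ$.*

*Proof.* Taylor's formula with integral remainder gives, for $a,\delta\in R$,

$$\sigma(a+\delta)-\sigma(a)-\sigma'(a)\delta\in\delta^2R,\qquad\sigma'(a+\delta)-\sigma'(a)\in\delta R.$$

Define $g_L=1$ and $g_{l-1}=\sigma'(a_{l-1})*W_l^\top g_l$. Forward induction shows that $\delta_l=\alpha_l-a_l$ has entries in $I$. Since $I\subset J$, backward induction shows that $\lambda_l-g_l$ has entries in $J$.

The entries of $f_l(\alpha_{l-1})-\alpha_l$ lie in $I$, and $I^2\subset IJ$. Therefore, modulo $IJ$,

$$\lambda_l\cdot\big(f_l(\alpha_{l-1})-\alpha_l\big)\equiv g_l\cdot\big(f_l(\alpha_{l-1})-\alpha_l\big)\equiv g_{l-1}\cdot\delta_{l-1}-g_l\cdot\delta_l,$$

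where $g_0\cdot\delta_0=0$. Summing gives $\zeta_{L-1}\equiv-g_{L-1}\cdot\delta_{L-1}$. Also $f_L(\alpha_{L-1})\equiv a_L+g_{L-1}\cdot\delta_{L-1}$. Adding the two proves the lemma. ∎

**The model with a variable pair.** For part 2, put $\rho=\rho(F)$. A pair of ideals of total codimension at most $\rho$ can be represented by a linear map

$$U:\mathbb R^\rho\to R\oplus R,\qquad UU^\top=\Pi_I\oplus\Pi_J.$$

At interface $l$, store a copy of $U$, the variables $\zeta_l,\tau_l^\pm$, and $c_l\in(\mathbb R^\rho)^M$. Set $(\alpha_l,\lambda_l)=Uc_l$ entrywise. This takes at most $\rho M+n_*$ numbers. Use the loss (2.5), reading $\Pi_I,\Pi_J$ from $UU^\top$, under three constraints:

- Adjacent copies of $U$ agree.
- $UU^\top$ is a direct sum of two orthogonal projections whose kernels are ideals $I\subset J$.
- $(I,J)$ certifies $F$ at $\hat z$.

The first two are polynomial equations, because an ideal is a subspace invariant under multiplication by each $x_i$. Let $\pi:R\otimes R\to R$ be multiplication, and put $Q=(1-\Pi_I)\otimes(1-\Pi_J)$. By the identity theorem, the third constraint is the analytic equation

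$$\int_{\|S\|\le1}|F(\hat z+\pi QS)-F(\hat z)|^2\,dS=0.$$

It involves only $s_{L-1}$ and $\theta_L$. In part 1, the pair is fixed and this condition holds automatically. The following argument treats both parts.

**Proof of (C2).** Given $\theta$, take ideals $I\subset J$ certifying $F$ at $a_L$. In part 2, Lemma A.1 provides them with total codimension at most $\rho$. Solve (2.4), and choose $\tau^\pm$ so that $\mathcal E=0$. By Lemma A.2, $\hat z+IJ=a_L+IJ$. Hence the constraints hold and $\mathcal J_{\rm S}=\mathcal J$.

**Proof of (C1).** Take any point satisfying the constraints, and put $\nu=\max_l\nu_l$. Let $\hat z^*$ come from the exact solution of (2.4) with the same $\theta,I,J$. By Lemma A.2, $w=a_L-\hat z^*\in IJ$. Therefore

$$F(a_L)-F(\hat z)=F(\hat z^*+w)-F(\hat z+w).$$

For bounded $\nu$, all these quantities are bounded, uniformly in $(I,J)$. The maps in (2.4) and $F$ are Lipschitz on bounded sets. Comparing first the $\alpha_l$, then the $\lambda_l$, and then the $\zeta_l$ with their exact values bounds $\|\hat z-\hat z^*\|$ by a multiple of $\sum_l\|\mathcal R_l\|$. Thus there is a positive nondecreasing function $A$ such that

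$$\mathcal J\le A(\nu)^2,\qquad \mathcal J\le2|F(\hat z)-y|^2+A(\nu)^2\sum_l\|\mathcal R_l\|^2. \tag{A.1}$$

Choose an entire $\Lambda$ with $\Lambda\ge A$ on $[0,\infty)$. For example, take $\Lambda(\nu)=A(2)+\sum_{j\ge1}(\nu/j)^{k_j}$, with increasing positive integers $k_j$ satisfying $(1+1/j)^{k_j}\ge A(j+2)$.

Put $\Omega=\sum_l\Lambda(\nu_l)\ge A(\nu)$. Telescoping and the Cauchy–Schwarz inequality give $|\omega_l-\Omega|^2\le L\mathcal E$. If $L\mathcal E\ge\Omega^2/4$, the first inequality in (A.1) gives $\mathcal J\le4\mathcal J_{\rm S}$. Otherwise every $\omega_l\ge\Omega/2$, and the second inequality gives the same conclusion.

**The forward model.** For part 3, use $\rho=\rho_{\rm f}(F)$ and require $J=R$. A certifying subspace $I$ can be replaced by the ideal $IR$. The exact solution of (2.4) is obtained from $c_l=U^\top(a_l,0)$, which is analytic in $\theta_1,\dots,\theta_l,U$. The remaining variables number at most $n_*$. ∎

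## Appendix B. The proof of Theorem 2.2

Put $m=M-K$ and $\kappa=K^2$. For $p,q\in R^m$, define

$$B(p,q)=\sum_{j=1}^m p_j\otimes q_j\in R\otimes R.$$

We first embed $B$ in the network. We then show that a small interface forces $\mathcal J$ to vanish on a large product set, and extract certifying pairs from that set.

### B.1. A family of networks

**Lemma B.1.** *For each $\varepsilon>0$, there is an analytic family $\theta(p,q)$, defined for $p$ near $0$ and all $q$, in which only $\theta_l$ depends on $p$, only $\theta_{l+1}$ depends on $q$, and*

$$a_L=z+\Psi_\varepsilon(B(p,q)).$$

*Here $\Psi_\varepsilon(0)=0$, $D\Psi_\varepsilon(0)=\pi$, and $\Psi_\varepsilon\to\pi$ locally uniformly with all derivatives as $\varepsilon\to0$.*

*Proof.* The span of the jets $\sigma(w\cdot x+b)$ is closed, so it contains their derivatives in $w$ at $w=0$. These are $\sigma^{(|\beta|)}(b)x^\beta$. Since $\sigma$ is not a polynomial, the span is $R$. The same holds for $\sigma'$. Choose affine functions $\beta_i,\gamma_i$, $1\le i\le K$, such that both $\{\sigma(\beta_i)\}$ and $\{e_i=\sigma'(\gamma_i)\}$ are bases of $R$.

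Reserve $K$ neurons in each hidden layer, with pre-activations $\beta_i$. This is possible inductively, because the reserved outputs of each layer span $R$. Through these neurons, any prescribed jet can be added to any pre-activation after the first layer. There remain $m\ge K$ free neurons per layer. All weights not specified below are zero.

Choose $c_0$ with $\sigma'(c_0)\ne0$. Using the local inverse of $\sigma$, give the free neurons of layer $l$ the pre-activations $\sigma^{-1}(\sigma(c_0)+p_j)$. Their outputs are $\sigma(c_0)+p_j$.

Write $q_j=\sum_iv_{ij}e_i$ and $S_i=\sum_jv_{ij}p_j$, so that $B(p,q)=\sum_iS_i\otimes e_i$. With weights $\varepsilon v_{ij}$ and suitable biases, $K$ free neurons of the hidden layer $l+1$ receive the pre-activations $\gamma_i+\varepsilon S_i$. The next layer can therefore form

$$u=\varepsilon^{-1}\sum_i\big(\sigma(\gamma_i+\varepsilon S_i)-\sigma(\gamma_i)\big).$$

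Each remaining hidden layer uses one free neuron to replace $u$ by

$$\frac{\sigma(c_0+\varepsilon u)-\sigma(c_0)}{\varepsilon\sigma'(c_0)}.$$

The output layer adds $z$. These expressions extend smoothly to $\varepsilon=0$, where they equal $\sum_iS_ie_i$ and $u$, respectively. Their linear parts do not depend on $\varepsilon$. ∎

### B.2. Gluing along an interface

We write $\mathcal J(p,q)$ for the loss on this family. We use Sard's theorem and the fact that a real analytic set is a countable union of analytic submanifolds [19].

**Lemma B.2.** *Let $\Sigma$ be a nonempty submanifold of the $(p,q)$-domain, defined in an open set by analytic equations, on which $\mathcal J=0$. There are a point $(p^0,q^0)\in\Sigma$, subspaces $T_1,T_2\subset R^m$, and smooth maps*

$$\mathsf p(\xi)=p^0+\xi+O(\|\xi\|^2),\qquad\mathsf q(\eta)=q^0+\eta+O(\|\eta\|^2),$$

*defined near $0$ in $T_1$ and $T_2$, such that $\mathcal J(\mathsf p(\xi),\mathsf q(\eta))=0$ identically and*

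$$\operatorname{codim}T_1+\operatorname{codim}T_2\le n_l+\operatorname{codim}\Sigma.$$

*For a forward model, we can also arrange $\operatorname{codim}T_2\le n_*+\operatorname{codim}\Sigma$.*

*Proof.* Consider the analytic set of $(p,q,s)$ with $(p,q)\in\Sigma$ and $\mathcal J_{\rm S}=0$. For a forward model, add the equation $s_l'=\chi_l(\theta_1,\dots,\theta_l,s_l'')$. By (C2), this set projects onto $\Sigma$. By Sard's theorem, the projection is a submersion at some point of one of its countably many submanifolds. It therefore has a smooth local section $s(p,q)$.

Shrink the domain so that $s_l$ has constant rank, and choose $(p^0,q^0)$ in it. The level set $\Gamma$ of $s_l$ through this point is a submanifold. Its tangent space $T=\ker Ds_l$ has codimension at most $n_l$ in that of $\Sigma$.

Let $(p,q)$ and $(p',q')$ lie in $\Gamma$. Take $s_1,\dots,s_l$ from the first point and $s_l,\dots,s_{L-1}$ from the second. These agree at interface $l$, and they make every term of (2.2) vanish at $\theta(p,q')$. By (C1), $\mathcal J(p,q')=0$.

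Let $T_1,T_2$ be the two projections of $T$. The codimension bound follows from $T\subset T_1\times T_2$. To obtain $\mathsf p$ and $\mathsf q$, parametrize $\Gamma$ by $T$, compose with linear right inverses of $T\to T_i$, and project.

For a forward model, $T$ contains every vector $(0,\eta)$ tangent to $\Sigma$ on which $Ds_l''$ vanishes. This gives the last claim. ∎

### B.3. Two lemmas on ranks

The next lemma iterates an argument of Flanders [20].

**Lemma B.3.** *For every integer $r\ge1$, there are subspaces $V\subset R\otimes R$ and $N\subset T_2$ such that:*

1. *$N$ has codimension at most $\kappa(\kappa r+1)$ in $T_2$, and $B(T_1,N)\subset V$.*
2. *For every $w\in V$, there are $\xi_1,\dots,\xi_r\in T_1$ and $\eta_1,\dots,\eta_r\in N$ with $B(\xi_i,\eta_j)=\delta_{ij}w$.*

*Proof.* Put $N_0=T_2$. Inductively, choose $\xi_i\in T_1$ so that $B(\xi_i,\cdot)$ has the largest possible rank on $N_{i-1}$. Let $V_i$ and $N_i$ be the image and kernel of this restricted map.

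We claim that $B(T_1,N_i)\subset V_i$. Suppose $B(\xi,\eta)\notin V_i$ with $\xi\in T_1$ and $\eta\in N_i$. Choose $\eta'_a\in N_{i-1}$ such that the $B(\xi_i,\eta'_a)$ form a basis of $V_i$. For small $s\ne0$, the vectors $B(\xi_i+s\xi,\eta'_a)$, together with $B(\xi_i+s\xi,\eta)=sB(\xi,\eta)$, are independent. This contradicts maximality.

It follows that $V_1\supset V_2\supset\cdots$. Since $\dim V_1\le\kappa$, there is $i\le\kappa r+1$ with $V_i=V_{i+r}$. Take $V=V_i$ and $N=N_i$. This proves part 1.

Now consider the map

$$N\to V^r,\qquad\eta\mapsto\big(B(\xi_{i+1},\eta),\dots,B(\xi_{i+r},\eta)\big).$$

On $N_{i+a-1}$, its first $a-1$ components vanish and its $a$-th component takes every value in $V$. Hence the map is onto. Relabeling $\xi_{i+1},\dots,\xi_{i+r}$ gives part 2. ∎

**Lemma B.4.** *Let $G:R\otimes R\to\mathbb R$ be smooth. Suppose $B(p^0,q^0)=0$ and $G(B(\mathsf p(\xi),\mathsf q(\eta)))=0$ identically. Suppose also that $\xi_i\in T_1$ and $\eta_j\in T_2$ satisfy $B(\xi_i,\eta_j)=\delta_{ij}w$ for $1\le i,j\le r$. If $t\ge1$ and*

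$$r>4t^3\kappa^2m^{1-1/t},$$

*then $D^tG(0)[w,\dots,w]=0$.*

*Proof.* The function

$$g(u,v)=G\Big(B\big(\mathsf p(\textstyle\sum_iu_i\xi_i),\ \mathsf q(\sum_jv_j\eta_j)\big)\Big)$$

vanishes near $0$. So the matrix with entries $\partial_{u_A}\partial_{v_{A'}}g(0)$ is zero, where $A,A'$ range over the increasing $t$-tuples in $\{1,\dots,r\}$.

Faà di Bruno's formula writes this matrix as a sum over the partitions of the $2t$ differentiation positions. There are at most $(2t)^{2t}$ partitions. Each block of a partition supplies an argument $B(\partial\mathsf p,\partial\mathsf q)$ to a derivative of $G$ at $0$, where the block specifies the derivatives of $\mathsf p$ and $\mathsf q$. Call a block *mixed* if it contains both a $u$-position and a $v$-position.

In a product basis of $R\otimes R$, each coordinate of this argument is a matrix indexed by $(A,A')$. By the definition of $B$, it has rank at most $m$. If the block is not mixed, it depends on only one of $A,A'$, so it has rank at most one.

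The contribution of a partition is a linear combination of at most $\kappa^{2t}$ entrywise products of such matrices. Rank is submultiplicative under entrywise products. Hence the partitions with fewer than $t$ mixed blocks contribute a matrix of rank at most

$$(2t\kappa)^{2t}m^{t-1}.$$

A partition with $t$ mixed blocks matches the $u$-positions with the $v$-positions. Since $B(\xi_i,\eta_j)=\delta_{ij}w$, these partitions together contribute $D^tG(0)[w,\dots,w]$ times the identity matrix. If this scalar were nonzero, we would have

$$(r/t)^t\le\binom rt\le(2t\kappa)^{2t}m^{t-1},$$

contrary to the assumption on $r$. ∎

### B.4. Completion of the proof

Consider the polynomials $F_t(w)=D^tF(z)[w,\dots,w]$ on $R$, for $t\ge1$. By Hilbert's basis theorem, there is $h\ge1$ such that $F_1,\dots,F_h$ generate the same ideal as all the $F_t$. For a nonconstant polynomial $F$, take $h=\deg F$. By analyticity,

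$$F_1(w)=\dots=F_h(w)=0\quad\Longrightarrow\quad F(z+w)=F(z). \tag{B.1}$$

Set

$$r=\lfloor4h^3\kappa^2m^{1-1/h}\rfloor+1,\qquad E=\kappa+\kappa(\kappa r+1).$$

Fix $\varepsilon>0$ and put $G_\varepsilon(S)=F(z+\Psi_\varepsilon(S))-y$. Let $\Sigma$ be the set where $B(p,q)=0$, within the open set where $p$ is small and its entries span $R$. There $q\mapsto B(p,q)$ is onto. Thus $\Sigma$ is a nonempty submanifold of codimension $\kappa$, and $\mathcal J=0$ on it.

Lemmas B.2–B.4 give subspaces $T_1,N\subset R^m$ and $V\supset B(T_1,N)$ such that

$$\operatorname{codim}T_1+\operatorname{codim}N\le n_l+E$$

and

$$D^tG_\varepsilon(0)[w,\dots,w]=0\qquad(w\in V,\ 1\le t\le h). \tag{B.2}$$

For $1\le j\le m$, define

$$I_j=\{p_j:\ p\in T_1,\ p_1=\dots=p_{j-1}=0\},\qquad J_j=\{q_j:\ q\in N,\ q_{j+1}=\dots=q_m=0\}.$$

For such $p$ and $q$, we have $B(p,q)=p_j\otimes q_j$. Hence $I_j\otimes J_j\subset V$. Moreover, $\sum_j\dim I_j=\dim T_1$ and $\sum_j\dim J_j=\dim N$. Therefore

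$$\sum_{j=1}^m(\operatorname{codim}I_j+\operatorname{codim}J_j)\le n_l+E. \tag{B.3}$$

These subspaces depend on $\varepsilon$. By compactness of Grassmannians, there is a sequence $\varepsilon\to0$ along which they all have constant dimension and converge. Denote the limits again by $I_j,J_j$. They still satisfy (B.3).

Since $\Psi_\varepsilon\to\pi$ with all derivatives, (B.2) shows that $F_1,\dots,F_h$ vanish on $\pi(I_j\otimes J_j)=I_jJ_j$. By (B.1), every pair $(I_j,J_j)$ certifies $F$ at $z$. Thus

$$(M-K)\rho(F,z)\le n_l+E.$$

This proves (2.6), because $\rho(F,z)\le K$ and $E=O_{K,h}(M^{1-1/h})$.

For a forward model, we also have $\sum_j\operatorname{codim}J_j\le n_*+E$. So at least $m-n_*-E$ indices satisfy $J_j=R$. For each of them, $\operatorname{codim}I_j\ge\rho_{\rm f}(F,z)$. By (B.3),

$$(M-K-n_*-E)\rho_{\rm f}(F,z)\le n_l+E,$$

which proves (2.7). ∎

## Appendix C. The proof of Theorem 3.1

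For the upper bound, apply Theorem 2.1(1) with $(I,J)=(I_P,R)$. Then $\lambda_l=0$ for $l<L$, so the $\zeta_l$ can be fixed at zero. This leaves $\mu M+2$ variables.

For the lower bound, note that $\sigma$ and $F$ descend to the algebra $\bar R=R/I_P$, of dimension $\mu$. The proof of Lemma B.1 applies in $\bar R$ with $\mu$ reserved neurons and $m=M-\mu$. Lemma B.2 is unchanged.

Choose $z$ with $F(z)=y$ and fix $\varepsilon$. On the resulting family, $\mathcal J=H^2$, where

$$H(p,q)=F\big(\Psi_\varepsilon(B(p,q))\big)=\sum_{j=1}^mF(p_jq_j)+O(\|q\|^2).$$

The form $F(pq)$ is nondegenerate on $\bar R$. Hence, at a point $(p,0)$ with $p\ne0$ small, we have $H=0$ and $DH\ne0$, and the mixed Hessian $\partial_p\partial_qH$ has full rank $\mu m$.

Let $\Sigma$ be the hypersurface $H=0$ in a neighborhood where the last two properties persist. Lemma B.2 gives $H(\mathsf p(\xi),\mathsf q(\eta))=0$. Differentiating once in each variable shows that the mixed Hessian at $(p^0,q^0)$ vanishes on $T_1\times T_2$. Therefore

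$$\mu(M-\mu)\le\operatorname{codim}T_1+\operatorname{codim}T_2\le n_l+1.\qquad∎$$
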